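# On Network Topology and Optimality of Private Information in Affine Bayesian Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which transportation networks a planner can always induce the system-optimum flow by sending private messages about random free-flow times. We consider one origin-destination pair and affine delays with deterministic slopes. We assume that all paths have the same expected free-flow time and that the optimum uses every link in every state. Under these assumptions, optimality is achievable for all slopes and all independent link states if and only if the underlying undirected graph has no $K_4$ minor. The signaling rule is explicit and does not require an injective link-path incidence matrix. Under the same assumptions, we also determine the networks on which optimality is guaranteed when the link states are only uncorrelated, and when they are arbitrarily correlated.

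**Index Terms.** Bayesian routing games, information design, network topology, private signals.

## I. Introduction

Navigation services often know more about road conditions than drivers do, and they can send a different message to each driver. A planner who controls such a service can try to reduce congestion without tolls or new roads. The best she can hope for is that selfish users, reacting to their messages, produce the system-optimum flow in every state of the network.

Information design in routing games is studied on small networks in [4], [5]. Its computational aspects are treated in [6], [7], and its robustness to heterogeneous beliefs on parallel links in [8]. Conditions for reaching the system optimum are given in [2], [3] for parallel links. Ambrogio, Cianfanelli and Como [1] extend them to networks with an injective link-path incidence matrix.

With affine delays, a full-support optimum and equal expected free-flow times on all paths, [1] obtains three sufficient conditions. On two parallel links, any prior will do. On any number of parallel links, uncorrelated link states are enough. On other injective networks, uncorrelated states are enough if a matrix $V$, which depends on the slopes, is Metzler. The non-injective case is left open. It is also the typical one, since an injective network has no more paths than links.

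This hierarchy suggests a question. *For a given kind of dependence among the link states, which topologies guarantee optimality whatever the slopes?* Topological characterizations are known for Braess's paradox [9], for its informational version [10], and for the optimality of full disclosure among public signals [11]. To our knowledge, none is known for reaching the optimum by private signals.

We answer the question under the assumptions of [1] just listed, without assuming injectivity. Let $\mu$ be the number of independent undirected cycles of the network.

| Link states | Optimality is always achievable if and only if |
|---|---|
| independent (Theorem 1) | there is no $K_4$ minor |
| uncorrelated (Theorem 2) | $\mu\le2$, or the network is injective and has no $K_4$ minor |
| arbitrary (Theorem 3) | $\mu\le1$ |

The first class contains all series-parallel networks. Unlike the classes in [9]–[11], it also contains the Wheatstone network. On this class we construct a rule that gives each user a route together with noisy one-bit reports on some links. Outside it, one random link is enough to prevent optimality. We also identify the topological meaning of the Metzler condition. Finally, we show that the positive part of Theorem 1 survives small differences in the expected free-flow times when all links are random, and that it fails without the support assumption.

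Several tools come from earlier work. Graphs without a $K_4$ minor are the confluent graphs of Duffin [12]. Following a change of optimal flow along cycles through the perturbed link goes back to Granot and Veinott [13]. Acyclic networks whose cycles all have one source and one sink were studied by Buhler et al. [14], who showed that they contain no subdivision of $K_4$. Independent high/low signals on single coordinates appear, for one receiver, in Dughmi and Xu [15]. Our main new step is to pack the responses to all random links into one population of users, so that nobody receives a report that conflicts with her route.

Section II states the problem, and Section III collects facts on flows and cycles. Section IV contains the main results, Section V three examples, and Section VI some open questions. The longer proofs are in the Appendix.

### A. Notation

For a set of links $\gamma$, we write $\mathbf 1_\gamma$ for its indicator vector and $x(\gamma)=\sum_{e\in\gamma}x_e$. Inequalities between vectors are entrywise. A *random sign* is uniformly distributed on $\{-1,1\}$.

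## II. Problem formulation and preliminary results

### A. Transportation network model

A *network* is a finite acyclic directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ with an origin $o$ and a destination $d\ne o$, in which every node and link lies on an $(o,d)$-path. Let $\Gamma$ be the set of these paths and $A$ the matrix with columns $\mathbf 1_\gamma$, $\gamma\in\Gamma$. We fix an injective integer numbering $n$ of the nodes that increases along links.

A *unit flow* is a vector in $\mathbb R^{\mathcal E}$, possibly with negative entries, that satisfies flow conservation with throughput one from $o$ to $d$. The nonnegative unit flows are the vectors $Az$ with $z$ a probability vector on $\Gamma$. The space $\mathcal C$ of circulations has dimension $\mu=|\mathcal E|-|\mathcal V|+1$. Since a positive unit flow exists, $\mathcal C$ is spanned by the differences $\mathbf 1_\gamma-\mathbf 1_j$ of paths.

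Cycles and minors refer to the underlying undirected multigraph. A cycle with a direction of traversal has a signed incidence vector $\chi\in\mathcal C$. Its *sides* are its maximal directed subpaths. A cycle is *two-sided* if it consists of two directed paths with the same endpoints.

Link $e$ has delay $r_ef_e+\Theta_e$ under flow $f_e$. The slopes $r_e>0$ are deterministic, and the state $\Theta\in\mathbb R_+^{\mathcal E}$ is random with finite second moments. We call $X=\Theta-\mathbb E[\Theta]$ its *fluctuation*. The *system optimum* $f^*(\theta)$ minimizes
$$\sum_{e}(r_ef_e^2+\theta_ef_e)\tag{1}$$
over nonnegative unit flows. Let $c_\gamma(\theta)$ be the delay of path $\gamma$ under $f^*(\theta)$.

### B. Information structure and equilibrium

We use the model of [1]. The planner commits to a rule $\pi$ with finitely many messages. In state $\theta$, each user receives message $m$ with probability $\pi_m(\theta)$, and this is also the fraction of users who receive it. In a Bayesian Wardrop equilibrium, every user takes a path of least expected delay given her message. *Optimality is achievable* if some rule has equilibrium flow $f^*(\Theta)$ almost surely.

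A *decomposition* of $f^*$ is a measurable map $z$ from states to probability vectors on $\Gamma$ such that $Az(\Theta)=f^*(\Theta)$ almost surely. By the revelation principle [1, Theorem 1 and Proposition 4], optimality is achievable if and only if some decomposition is *obedient*, that is,
$$\mathbb E\big[z_\gamma(\Theta)\,(c_\gamma(\Theta)-c_j(\Theta))\big]\le0,\qquad\forall\gamma,j\in\Gamma.\tag{2}$$

*Remark 1.* Randomizing the fractions does not help. If a random path flow induces $f^*(\Theta)$ and satisfies (2), so does its conditional expectation given $\Theta$.

### C. Problem formulation

**Assumption 1.** $\mathbb E[\Theta(\gamma)]$ is the same for all $\gamma\in\Gamma$.

**Assumption 2.** $f^*(\theta)>0$ for every $\theta\in\operatorname{supp}(\Theta)$.

An instance $(r,\Theta)$ that satisfies both assumptions is called *regular*. For injective $A$, these are the condition $\Delta=\mathbf 0$ and Assumption 3 of [1]. Acyclicity is no additional restriction, because an optimum never sends flow around a directed cycle.

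We look for the networks on which optimality is achievable for every regular instance with a given kind of dependence among the entries of $\Theta$.

## III. Preliminary considerations

### A. Response of the optimum to the state

Let $\bar f$ be the unit flow that minimizes $\sum_er_ef_e^2$. It is characterized by $\sum_er_e\bar f_e\chi_e=0$ for all $\chi\in\mathcal C$. We call the slopes *admissible* if $\bar f>0$. Any positive unit flow $g$ equals $\bar f$ for suitable slopes. Indeed, take a node function $\psi$ that increases strictly along links, and set
$$r_e=\big(\psi(v)-\psi(u)\big)/g_e\qquad\text{for each link $e$ from $u$ to $v$}.\tag{3}$$

The *response* to link $l$ is the unique $h^l\in\mathcal C$ such that
$$\sum_er_eh^l_e\chi_e=\chi_l,\qquad\forall\chi\in\mathcal C.\tag{4}$$
It is nonzero exactly when $l$ lies on a cycle.

**Proposition 1.** *(i) In a regular instance, the slopes are admissible and*
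$$f^*(\Theta)=\bar f-\tfrac12\sum_l\Theta_lh^l=\bar f-\tfrac12\sum_lX_lh^l.\tag{5}$$
*A decomposition $z$ is obedient if and only if*
$$\mathbb E\big[z_\gamma\,(X(\gamma)-X(j))\big]\le0,\qquad\forall\gamma,j\in\Gamma.\tag{6}$$

*(ii) Let $X$ be bounded and centered, and let the last expression in (5) be positive on $\operatorname{supp}(X)$. Then $X$ is the fluctuation of a regular instance with slopes $r$.*

*Proof.* By (4), the gradient of (1) at $\bar f-\frac12\sum_l\theta_lh^l$ is orthogonal to $\mathcal C$. This vector therefore minimizes (1) over all unit flows. It equals $f^*(\theta)$ as soon as either of the two is positive. Assumption 1 says that $\mathbb E[\Theta]$ is orthogonal to $\mathcal C$, so $\sum_l\mathbb E[\Theta_l]h^l=0$. This gives (5) and $\bar f=\mathbb E[f^*]>0$.

The delay on $e$ is $\frac12(2r_ef^*_e+\theta_e)+\frac12\theta_e$, and the first term has the same sum along all paths. Hence
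$$c_\gamma(\theta)-c_j(\theta)=\tfrac12\big(\theta(\gamma)-\theta(j)\big),\tag{7}$$
which turns (2) into (6).

For (ii), set $\Theta_e=X_e+M(n(v)-n(u))$ for each link $e$ from $u$ to $v$, with $M$ large enough that $\Theta\ge0$. ∎

The flow decomposition theorem writes every circulation $h$ as $\sum_k\lambda_k\chi^k$, with at most $|\mathcal E|$ oriented cycles, weights $\lambda_k>0$, and $\chi^k_eh_e>0$ whenever $\chi^k_e\neq0$. A sum with these sign properties is called *conformal*.

**Proposition 2.** *Every cycle in a conformal sum for $h^l$ traverses $l$ forward. Moreover, $r_e|h^l_e|\le1$ and $|h^l_e|\le h^l_l$ for every link $e$.*

*Proof.* For such a cycle, (4) gives $\chi^k_l=\sum_{e:\chi^k_e\ne0}r_e|h^l_e|>0$, so both sides equal one. Every link with $h^l_e\ne0$ lies on one of these cycles, and $|h^l_e|\le\sum_k\lambda_k=h^l_l$. ∎

### B. Two topological facts

**Proposition 3.** *A network has no $K_4$ minor if and only if all its cycles are two-sided.*

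*Proof.* See Appendix A. ∎

**Proposition 4.** *The matrix $A$ is injective if and only if no node has both two paths from $o$ and two paths to $d$. In that case every path has a private link, that is, a link on no other path.*

*Proof.* If such a node exists, the four concatenated paths are linearly dependent. Suppose that none exists and that $|\Gamma|\ge2$. Given $\gamma\in\Gamma$, take its first link whose head has two paths from $o$. The tail of this link has only one path from $o$, and its head has only one path to $d$. The link is therefore private, and private links make $A$ injective. ∎

## IV. Main results

We treat independent states first, then weaker assumptions on the prior, and then two consequences.

### A. Independent link states

**Theorem 1.** *Optimality is achievable for every regular instance on $\mathcal G$ with independent link states if and only if $\mathcal G$ has no $K_4$ minor. More precisely:*

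*(i) If $\mathcal G$ has no $K_4$ minor, optimality is achieved in every such instance by a rule that depends on the prior only through the endpoints of the supports of the $\Theta_e$.*

*(ii) If $\mathcal G$ has a $K_4$ minor, optimality is not achievable in some regular instance where one link state takes two values and all others are deterministic.*

*Proof.* Part (ii) is proved in Appendix B. We prove (i) in four steps.

*Step 1: from responses to binary choices.* Let $\mathcal L$ be the set of links that lie on a cycle and have a nonconstant state. By independence, $\operatorname{supp}(\Theta)$ is the product of the marginal supports. For $l\in\mathcal L$, the support of $\Theta_l$ is bounded, because of (5), $h^l_l>0$ and $0\le f_l^*\le1$. Let $\theta_l^-<\theta_l^+$ be its minimum and maximum, and set
$$p_l(\theta)=\frac{\theta_l^+-\theta_l}{\theta_l^+-\theta_l^-}\in[0,1].$$

By Propositions 2 and 3, there is a conformal sum
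$$\tfrac12(\theta_l^+-\theta_l^-)\,h^l=\sum_{k\in K_l}\lambda_k(\mathbf 1_{P_k}-\mathbf 1_{Q_k}),\tag{8}$$
where $P_k$ and $Q_k$ are the two sides of a cycle, both run from a node $u_k$ to a node $v_k$, and $l\in P_k$. Take the index sets $K_l$ disjoint, and write $l(k)=l$ for $k\in K_l$.

*Step 2: the remaining flow is constant and positive.* Define
$$s=f^*(\theta)-\sum_{l\in\mathcal L}\sum_{k\in K_l}\lambda_k\Big(p_l(\theta)\mathbf 1_{P_k}+(1-p_l(\theta))\mathbf 1_{Q_k}\Big).\tag{9}$$
By (5) and (8), $s$ does not depend on $\theta\in\operatorname{supp}(\Theta)$.

To find the sign of $s_e$, choose a state in the support such that, for each $l\in\mathcal L$, $\theta_l=\theta_l^+$ if $h^l_e\ge0$ and $\theta_l=\theta_l^-$ otherwise. In the first case $p_l=0$, and conformality gives $e\notin Q_k$ for all $k\in K_l$. In the second case $p_l=1$, and $e\notin P_k$ for all $k\in K_l$. So the double sum in (9) vanishes on $e$ in this state, and $s_e=f^*_e(\theta)>0$.

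*Step 3: the rule.* For each index $k$, add to $\mathcal G$ an auxiliary link from $u_k$ to $v_k$. The enlarged network is acyclic, since $n(u_k)<n(v_k)$. Put flow $s$ on the original links and $\lambda_k$ on auxiliary link $k$. By (9), this is a positive unit flow. Decompose it into $(o,d)$-paths $\rho$, which we call *plans*, with weights $q_\rho$ that sum to one.

A message is drawn as follows. Pick plan $\rho$ with probability $q_\rho$, independently of the state. For each auxiliary link $k$ of $\rho$, draw an independent report on link $l(k)$, which is *favorable* with probability $p_{l(k)}(\theta)$. The message consists of the plan and the reports.

The associated route $\gamma$ replaces each auxiliary link $k$ by $P_k$ if its report is favorable, and by $Q_k$ otherwise. It is a path because $\mathcal G$ is acyclic. By (9), if all users take their routes, the link flow is $f^*(\theta)$.

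*Step 4: obedience.* Both endpoints of $l(k)$ have numbers in $[n(u_k),n(v_k)]$. The intervals spanned by different links of one plan share at most an endpoint. Hence a message reports on distinct links, and $l(k)\in\gamma$ if and only if the report on $l(k)$ is favorable.

The probability of a message is thus a product of functions of distinct coordinates of $\theta$. The link states therefore remain independent given the message. Moreover,
$$\mathbb E[p_l(\Theta)X_l]=-\mathbb E[(1-p_l(\Theta))X_l]=-\frac{\operatorname{Var}(\Theta_l)}{\theta_l^+-\theta_l^-}<0.$$
The posterior mean of $X_l$ is negative after a favorable report, positive after an unfavorable one, and zero without a report. It is therefore nonpositive on every link of $\gamma$ and nonnegative on every other link.

It follows that $X(\gamma)-X(j)$ has nonpositive posterior mean for every path $j$. Summing over the messages with route $\gamma$ gives (6). By the first equality in (5), the construction uses only $r$ and the endpoints of the supports. ∎

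In words, every user hears good news only about links that she takes, and bad news only about links that she avoids. Step 2 shows that there are always enough users to arrange this for all random links at once.

*Remark 2.* The rule is computed by solving linear systems and decomposing flows, and at most $|\mathcal E|^2+|\mathcal E|$ plans are needed. A message can thus be generated with polynomially many arithmetic operations, even when $\Gamma$ is exponentially large.

*Remark 3.* Consider the network with nodes $1,\dots,N$ and links $i\to i+1$ and $i\to i+2$. It has no $K_4$ minor, so Theorem 1(i) applies. For $N\ge5$ it is neither series-parallel nor injective.

### B. Dependent link states

For injective $A$, the inequalities (6) involve only second moments, so independence and lack of correlation play the same role. The next result shows that this almost never extends to other networks.

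**Theorem 2.** *Optimality is achievable for every regular instance on $\mathcal G$ with uncorrelated link states if and only if either $\mu\le2$, or $A$ is injective and $\mathcal G$ has no $K_4$ minor. The same equivalence holds for pairwise independent link states.*

*Proof.* See Appendix C. ∎

The only non-injective networks in this class consist of two cycles in series, possibly with chains of links before, between and after them.

**Theorem 3.** *Optimality is achievable for every regular instance on $\mathcal G$ if and only if $\mu\le1$. If $\mu\ge2$, then for any admissible slopes it fails in some regular instance with two states.*

*Proof.* If $\mu\le1$, there are at most two paths. With two paths, let $D=X(\gamma_1)-X(\gamma_2)$. Then $z_1=1-z_2=p-\kappa D$ for constants $p$ and $\kappa>0$, and (6) holds, as in [1, Corollary 3].

Let $\mu\ge2$. The map $\omega\mapsto h=\sum_l\omega_lh^l$ is onto $\mathcal C$, by (4). By avoiding finitely many proper subspaces, choose $\omega$ so that the numbers $\omega(\gamma)$ are distinct and $h$ is not a multiple of any $\mathbf 1_\gamma-\mathbf 1_j$. Let $X=\varepsilon S\omega$, with $S$ a random sign and $\varepsilon>0$ small enough for Proposition 1(ii) to apply.

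Suppose that $z$ is obedient, and put $m_\gamma=\mathbb E[z_\gamma S]$. By (6), $m_\gamma=0$ unless $\gamma$ minimizes or maximizes $\omega(\gamma)$. Also $\sum_\gamma m_\gamma=0$. Hence
$$-\tfrac{\varepsilon}2h=\mathbb E[f^*S]=\sum_\gamma m_\gamma\mathbf 1_\gamma$$
is a multiple of a difference of two paths, a contradiction. ∎

### C. Consequences

For injective $A$, the off-diagonal entry $V_{ij}$ of the matrix $V$ in [1] is the derivative of the optimal flow on path $i$ with respect to the free-flow time of path $j$. The matrix is Metzler if all these entries are nonnegative.

**Corollary 1.** *Let $A$ be injective. Then $V$ is Metzler for all admissible slopes if and only if $\mathcal G$ has no $K_4$ minor.*

*Proof.* By [1, Proposition 5], optimality is achievable in every regular instance with injective $A$, uncorrelated states and Metzler $V$. If $V$ is always Metzler, Theorem 1(ii) thus excludes a $K_4$ minor.

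Conversely, fix admissible slopes and paths $i\ne j$. Let only a private link $l$ of $j$ fluctuate, by a small amount. Theorem 1(i) and (6) give $0\le\mathbb E[z_iX_l]=V_{ij}\operatorname{Var}(X_l)$. ∎

The next result shows that exact equality in Assumption 1 is not needed when all links are random.

**Corollary 2.** *Let $\mathcal G$ have no $K_4$ minor, and let $(r,\Theta)$ be regular with independent, nonconstant link states. There is $\varepsilon>0$ such that optimality is achievable for $(r,\Theta+\beta)$ for every deterministic $\beta$ with $\|\beta\|<\varepsilon$ and $\Theta+\beta\ge0$.*

*Proof.* See Appendix D. ∎

## V. Examples

The first example spells out the rule of Theorem 1, and the second shows the obstruction. The third shows that Assumption 2 cannot be dropped.

**Example 1.** Take links $e_1,e_2$ from $o$ to a node $v$, links $e_3,e_4$ from $v$ to $d$, and a link $e_0$ from $o$ to $d$, all with unit slope. This network is not injective. In the order $e_0,\dots,e_4$,
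$$\bar f=\tfrac14(2,1,1,1,1),\qquad h^{e_1}=\tfrac18(-2,5,-3,1,1),\qquad h^{e_3}=\tfrac18(-2,1,1,5,-3).$$
Let $X_{e_1}$ and $X_{e_3}$ be independent, each with support endpoints $\pm\frac12$, and let the other links be deterministic. A report on $l$ is favorable with probability $\frac12-X_l$. The construction gives the following plans.

| Weight | Reports on | Route |
|---|---|---|
| $3/8$ | none | $e_0$ |
| $1/16$ | none | $e_1e_3$ |
| $1/8$ | none | $e_2e_4$ |
| $1/16$ each | $e_1$ | $e_1e_3$ (resp. $e_1e_4$) if favorable, otherwise $e_0$ |
| $1/16$ each | $e_3$ | $e_1e_3$ (resp. $e_2e_3$) if favorable, otherwise $e_0$ |
| $3/16$ | $e_1$ and $e_3$ | $e_1$ if favorable, otherwise $e_2$; then $e_3$ if favorable, otherwise $e_4$ |

By Theorem 2, pairwise independence does not guarantee optimality on this network.

**Example 2.** Take four nodes $o,u,w,d$, with a link from each node to every later one. Let
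$$r_{ow}=r_{ud}=1,\qquad r_{ou}=r_{wd}=\tfrac12,\qquad r_{od}=r_{uw}=\tfrac13.$$
In the order $ou,ow,od,uw,ud,wd$,
$$\bar f=\tfrac1{40}(8,5,27,3,5,8),\qquad h^{ow}=\tfrac1{24}(-8,17,-9,-9,1,8).$$
Let only link $ow$ fluctuate, by a small amount. Since $h^{ow}_{ud}>0$, the optimal flow on path $(o,u,d)$ increases when $ow$ becomes faster. Its users infer that $ow$ is fast and deviate to $(o,w,d)$.

Deleting link $od$ leaves the Wheatstone network, to which the positive parts of Theorems 1 and 2 apply.

**Example 3.** Put three blocks in series, in parallel with one deterministic link of slope $1$. Block $i$ consists of a deterministic link of slope $r_i$ and a parallel random link of slope $N$, where $(r_1,r_2,r_3)=(9,1,1)$. This network is series-parallel. To simplify the numbers, we rescale the throughput to $396$.

Let $(y_1,y_2,y_3)=(4,36,40)$. Independently across blocks, random link $i$ *works* with probability $1-\varepsilon$, and then has fluctuation $-2Ny_i$. Otherwise it *fails*, and has fluctuation $2Ny_i(1-\varepsilon)/\varepsilon$. Choose the means as in Proposition 1(ii), so that Assumption 1 holds. We show that optimality is not achievable for small $\varepsilon$ and all sufficiently large $N$.

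Let $J$ be the set of working links. As $N\to\infty$, the optimal flow on random link $i$ tends to $y_i$ if $i\in J$, and to $0$ otherwise. The flow through the blocks tends to
$$x(J)=\max\Big\{\max_{i\in J}y_i,\ 33+\tfrac1{12}\sum_{i\in J}r_iy_i\Big\}.$$
Thus $x(123)=40+\frac73$, $x(13)=x(23)=x(3)=40$, $x(12)=39$ and $x(2)=36$.

Suppose that obedient decompositions exist for arbitrarily large $N$, and pass to a subsequential limit. Let $z_U(J)$ be the limiting flow on the path that crosses the blocks and uses exactly the random links in $U$. After subtracting its mean free-flow time and dividing by $N$, the delay of random link $i$ tends to $-y_i$ if it works and to $2y_i(1-\varepsilon)/\varepsilon$ if it fails. The same quantity tends to zero on deterministic links. Hence (2), for a deviation to random link $i\notin U$, yields
$$\mathbb E[z_U\mid i\text{ works}]\le2\,\mathbb E[z_U\mid i\text{ fails}].\tag{10}$$

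In the states $13$, $23$ and $3$, all flow through the blocks uses random link $3$. Applying (10) with $i=1$ or $i=2$ gives $z_U(123)=O(\varepsilon)$ for $U=\emptyset,\{1\},\{2\}$. Therefore $z_{12}(123)=\frac73-O(\varepsilon)$.

Applying (10) with $i=3$ now gives $z_{12}(12)\ge\frac76-O(\varepsilon)$. Consequently,
$$z_\emptyset(12)=39-4-36+z_{12}(12)\ge\tfrac16-O(\varepsilon).$$
Finally, take $U=\emptyset$ and $i=1$ in (10). The left side is at least $\varepsilon/6-O(\varepsilon^2)$. The right side is $O(\varepsilon^2)$, because $z_\emptyset$ vanishes in the states $23$, $2$ and $3$. This is impossible for small $\varepsilon$.

## VI. Conclusion

For affine delays, equal expected free-flow times and a full-support optimum, we determined the single origin-destination networks on which private signals always achieve optimality. For independent link states, the only obstruction is a $K_4$ minor. For uncorrelated states, injectivity is also needed, except on two cycles in series. For arbitrary states, the network can have at most two paths.

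Example 3 shows that the first class becomes strictly smaller without the support assumption, and we have not determined what it becomes. Nonlinear delays and several origin-destination pairs also remain open.

## Appendix: Proofs

### A. Proof of Proposition 3

A graph with a $K_4$ minor contains a subdivision of $K_4$. Let its branch nodes be $v_1,\dots,v_4$, in increasing order of $n$. The subdivision has a cycle that visits them in the order $v_1,v_3,v_2,v_4$. Along this cycle $n$ has at least two local maxima, so the cycle is not two-sided.

Conversely, take a cycle with at least four sides. Among its sides, choose one, from $u$ to $w$, that minimizes $n(w)-n(u)$. Partition the nodes into
$$\mathcal V_0=\{v:n(v)<n(u)\},\quad\mathcal V_1=\{v:n(u)\le n(v)\le n(w)\},\quad\mathcal V_2=\{v:n(v)>n(w)\}.$$
By minimality, the other side leaving $u$ ends in $\mathcal V_2$, and the other side entering $w$ starts in $\mathcal V_0$. In particular, $o\in\mathcal V_0$ and $d\in\mathcal V_2$. We obtain six directed paths:

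- $B_{uw}$, the chosen side;
- $B_{u2}$, the other side leaving $u$, up to its first node in $\mathcal V_2$;
- $B_{0w}$, the other side entering $w$, from its last node in $\mathcal V_0$;
- $B_{0u}$, any link entering $u$, whose tail is necessarily in $\mathcal V_0$;
- $B_{w2}$, any link leaving $w$, whose head is necessarily in $\mathcal V_2$;
- $B_{02}$, a subpath of the rest of the cycle, from $\mathcal V_0$ to $\mathcal V_2$, with all interior nodes in $\mathcal V_1$.

The last subpath exists because the rest of the cycle joins $\mathcal V_0$ to $\mathcal V_2$. Its first and last links point forward. A maximal run of backward links inside it would be a side with both ends in $\mathcal V_1\setminus\{u,w\}$, which contradicts minimality. So $B_{02}$ is directed.

The six paths share no link, and their interiors are disjoint subsets of $\mathcal V_1\setminus\{u,w\}$. Every node of $\mathcal V_0$ is reachable from $o$ within $\mathcal V_0$, and every node of $\mathcal V_2$ reaches $d$ within $\mathcal V_2$. Contracting these two sets exhibits a $K_4$ minor. ∎

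### B. Proof of Theorem 1(ii)

We use the six paths of Appendix A. Extend each of
$$B_{02},\qquad B_{0u}B_{u2},\qquad B_{0w}B_{w2},\qquad B_{0u}B_{uw}B_{w2}$$
to an $(o,d)$-path, using links inside $\mathcal V_0$ and $\mathcal V_2$. Let $g$ be the average of the four indicator vectors. It equals $\frac12$ on $B_{0u}$ and $B_{w2}$, and $\frac14$ on the other four paths. Let $l$ be the first link of $B_{0w}$ and $e$ the last link of $B_{u2}$.

Fix a positive unit flow $g'$. For small $\delta>0$, apply (3) to the flow and node function
$$\bar f=(1-\delta^2)g+\delta^2g',\qquad\psi(v)=i+\delta n(v)\quad(v\in\mathcal V_i).$$
Every link $a$ then has $r_a\bar f_a\ge\delta$. If $g_a=0$, then $\bar f_a\le\delta^2$ and $r_a\ge1/\delta$.

*The response $h^l_e$ tends to $1/96$.* As $\delta\to0$, the total slopes of $B_{0u},B_{0w},B_{02},B_{uw},B_{u2},B_{w2}$ tend to $2,4,8,0,4,2$, respectively. The slopes of the other links in the support of $g$ tend to zero.

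By Proposition 2, $h^l$ stays bounded and tends to zero outside the support of $g$. Any limit point is thus a circulation on this support, with a constant value $y_\bullet$ along each path $B_\bullet$. Conservation at $\mathcal V_0$ and $\mathcal V_2$ gives
$$y_{0u}+y_{0w}+y_{02}=0,\qquad y_{u2}+y_{w2}+y_{02}=0.$$
The parts of the support inside $\mathcal V_0$ and inside $\mathcal V_2$ are connected. Applying (4) to three cycles closed through them gives, in the limit,
$$4y_{0w}-2y_{0u}=1,\qquad4y_{u2}=2y_{w2},\qquad2y_{0u}+4y_{u2}=8y_{02}.$$
The unique solution is
$$(y_{0u},y_{0w},y_{02},y_{u2},y_{w2})=\tfrac1{96}(-14,17,-3,1,2).$$
Hence $h^l_e\to1/96$.

*No decomposition is obedient.* Let $X_l=\delta S$ for a random sign $S$, and let all other fluctuations be zero. By Proposition 2, for every link $a$,
$$\tfrac12\delta|h^l_a|\le\frac{\delta}{2r_a}\le\tfrac12\bar f_a.$$
Proposition 1(ii) gives a regular instance, in which $f^*\le2\bar f$.

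Within the support of $g$, a path through $l$ must follow $B_{0w}$ and then $B_{w2}$, so it misses $e$. Every path through both $l$ and $e$ therefore uses a link with $g_a=0$. In any decomposition, these paths carry total flow at most $2|\mathcal E|\delta^2$.

Suppose that $z$ is obedient. For $\gamma\not\ni l$, inequality (6) with any $j\ni l$ gives $\mathbb E[z_\gamma X_l]\ge0$. Therefore
$$-\tfrac12\delta^2h^l_e=\mathbb E[f^*_eX_l]=\sum_{\gamma\ni e}\mathbb E[z_\gamma X_l]\ge-2|\mathcal E|\delta^3.$$
This gives $h^l_e\le4|\mathcal E|\delta$, which is false for small $\delta$. ∎

### C. Proof of Theorem 2

We prove sufficiency for uncorrelated states and necessity for pairwise independent states.

*Injective networks.* Let $A$ be injective, and let $\mathcal G$ have no $K_4$ minor. The decomposition is unique and, by (5), affine in $X$. For fixed slopes, the left side of (6) is therefore a linear function of the covariance matrix.

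Given a regular instance with uncorrelated states, replace each $X_e$ by $\varepsilon\sqrt{\operatorname{Var}(X_e)}\,S_e$, with independent random signs $S_e$. For small $\varepsilon$ this defines a regular instance, which satisfies (6) by Theorem 1. Dividing by $\varepsilon^2$ gives (6) for the original instance.

A $K_4$ minor requires $\mu\ge3$, and Theorem 1(ii) gives a counterexample whenever there is one. This settles the injective case.

*Structure of non-injective networks.* By Proposition 4, some node $v_0$ has two paths from $o$ and two paths to $d$. Let $v$ be the lowest-numbered node that reaches $v_0$ and has at least two incoming links. Let $u$ be the highest-numbered node that is reachable from $v_0$ and has at least two outgoing links. Either node may equal $v_0$.

The nodes other than $v$ that reach $v$ induce a tree $T$ directed away from $o$, and no other link enters these nodes. Symmetrically, the nodes other than $u$ that are reachable from $u$ induce a tree $T'$ directed toward $d$.

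Let $\mathcal I$ be the set of links entering $v$, and $\mathcal O$ the set of links leaving $u$. Let $H$ be the subnetwork formed by $T$, $\mathcal I$, one path from $v$ to $u$, $\mathcal O$ and $T'$. It has $|\mathcal I|+|\mathcal O|-2\ge2$ independent cycles. If $H\ne\mathcal G$, then $\mathcal G$ has more, since every link lies on a path.

*The non-injective case with $\mu=2$.* Here $\mathcal G=H$ consists of two cycles in series. The optimal flows on the two sides of the first cycle are
$$\phi_1=p-\kappa D,\qquad\phi_2=1-p+\kappa D,$$
where $\kappa>0$ and $D$ is the total fluctuation on side 1 minus that on side 2. Define $\phi'_1,\phi'_2,D'$ in the same way for the second cycle.

Take $z_{ik}=\phi_i\phi'_k$. The cycles share no link, so $\mathbb E[DD']=0$ and hence $\mathbb E[\phi'_kD]=0$. Therefore
$$\mathbb E[z_{1k}D]=-\kappa\,\mathbb E[\phi'_kD^2]\le0,\qquad\mathbb E[z_{2k}D]=\kappa\,\mathbb E[\phi'_kD^2]\ge0.$$
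The same holds for the second cycle. The changes of cost in the two cycles add up, so (6) follows.

*The non-injective case with $\mu\ge3$.* We construct a counterexample in four steps.

*Step 1: choice of links.* If $\mathcal I$ or $\mathcal O$ has at least three links, let $l$ belong to such a set. Otherwise $H\ne\mathcal G$, and we take $l$ outside $H$. Fix a path $j\ni l$, and choose $a\in\mathcal I$ and $a'\in\mathcal O$ not on $j$.

Let $S,S'$ be independent random signs. For now, set $X_a=3S$ and $X_{a'}=3S'$, with all other fluctuations zero. Let $f$ be the minimizer of (1) over all unit flows, given by the last expression in (5).

Contract $T$ into $o$ and $T'$ into $d$, so that $\mathcal I$ and $\mathcal O$ become bundles of parallel links. Give $a$ slope $2$, and give the other links of $\mathcal I$ slope $2(|\mathcal I|-1)$. If $\mathcal I$ carries total flow $y$, equality of marginal costs gives
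$$f_a=\frac{y-3S/4}{2},\qquad f_e=\frac{y+3S/4}{2(|\mathcal I|-1)}\quad(e\in\mathcal I\setminus\{a\}).\tag{11}$$
The common marginal cost, net of mean free-flow times, is $2y+3S/2$. Treat $\mathcal O$ in the same way, with total flow $y'$.

*Step 2: the other slopes.* For any $\varepsilon>0$, we claim that the remaining slopes in the contracted network can be chosen so that, in all four states, $f>0$ outside $\mathcal I\cup\mathcal O$, $f\le\varepsilon$ outside $H$, and $y,y'$ are within $\varepsilon$ of $1$.

Suppose first that $v=u$. The remaining links, if there are any, form a network in parallel with the two bundles. Give it admissible slopes multiplied by $M$. Its flow is then $1-y$ times a fixed positive unit flow. For a constant $R>0$,
$$2MR(1-y)=4y+\tfrac32(S+S').$$
Thus $1-y$ is positive and tends to zero as $M\to\infty$.

Suppose next that $v\ne u$. Choose a positive unit flow $g$ that puts weight at least $1-\varepsilon/2$ on one path of $H$. Contracting $\mathcal I$ and $\mathcal O$ as well leaves a network on which $g$ is a positive unit flow. Give its links the slopes (3) for $g$, multiplied by $M$. As $M\to\infty$, the objective (1) divided by $M$ converges to a quadratic form minimized by $g$ on these links. So $f\to g$ on them, which proves the claim.

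By (11), $f$ is also positive on $\mathcal I\cup\mathcal O$ when $\varepsilon$ is small.

*Step 3: return to $\mathcal G$.* Restore the links of $T$ and $T'$ with small positive slopes. Contracting these trees is a bijection on unit flows, and the quadratic part of (1) remains positive definite on $\mathcal C$ when their slopes are zero. Hence $f$ changes arbitrarily little on the other links. The flow on a tree link is a nonempty sum of flows on non-tree links, so it is positive.

Finally, set $X_l=-tSS'$ with $t>0$ small. The fluctuations are pairwise independent and $f$ stays positive, so Proposition 1(ii) gives a regular instance. By (11), we can arrange the following, each up to an error below $1/100$:

- $f_a^*=\frac18$ if $S=1$, and $f^*_a=\frac78$ if $S=-1$;
- the same holds for $a'$ and $S'$;
- $f^*_l\le\frac7{16}$ in every state.

*Step 4: failure of obedience.* Given a decomposition, let $Z(S,S')$ be the total flow on the paths that avoid $a$, $a'$ and $l$. These paths have $X(\gamma)=0$, whereas $X(j)=-tSS'$. Summing (6) over them shows that obedience requires $\mathbb E[ZSS']\le0$. However,
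$$Z(1,1)\ge\tfrac5{16}-\tfrac3{100},\qquad Z(-1,-1)\ge0,\qquad Z(1,-1),\,Z(-1,1)\le\tfrac18+\tfrac1{100}.$$
Therefore $4\,\mathbb E[ZSS']\ge\frac1{16}-\frac5{100}>0$, and no decomposition is obedient. ∎

### D. Proof of Corollary 2

We use two classical facts. By Kirchhoff's spanning-tree formula [16, Chapter 4], $h^l$ is a combination, with strictly positive coefficients, of all the cycles through $l$, each oriented along $l$. By Duffin's theorem [12], in a graph with no $K_4$ minor no two of these oriented cycles traverse a link in opposite directions. The combination is therefore conformal, and we use it in (8).

Shifting the state by a small $\beta$ adds the constant circulation $-\frac12\sum_l\beta_lh^l$ to both $f^*$ and $s$. They stay positive, since $f^*\ge s>0$. Keep the same reports, as functions of $\Theta$.

Let $q_\rho$ be the product, over the links of plan $\rho$, of the flow on the link divided by the total flow leaving its tail in the enlarged network. These weights decompose the enlarged flow, are positive, and are continuous in $\beta$. By (7), which uses only positivity of the optimum, obedience amounts to
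$$\mathbb E\big[z_\gamma\big(X(\gamma)-X(j)+\beta(\gamma)-\beta(j)\big)\big]\le0,\qquad\gamma\ne j.$$
The left sides are continuous in $\beta$. It suffices to show that they are strictly negative at $\beta=0$.

Take a link $l\in\gamma\setminus j$. The subpath $P$ of $\gamma$ that contains $l$ and joins two consecutive common nodes of $\gamma$ and $j$ is a side of a cycle. So $P=P_k$ for some $k\in K_l$.

Consider the plan obtained from $\gamma$ by replacing $P$ with auxiliary link $k$, together with a favorable report. This message has positive probability and route $\gamma$, and its contribution to the left side is strictly negative. All other contributions are nonpositive, by Step 4 in the proof of Theorem 1. ∎
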